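# Closing the Gap between Mean Field and Finite Width for Arbitrarily Large Batches in Deep Sigmoidal Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts the Gram matrix of a hidden layer in an infinitely wide random network. With batch normalization (BN), this prediction is expected to stay accurate at finite width and infinite depth. The existing guarantee for nonlinear networks rests on an unproved mixing assumption and needs a width quadratic in the batch size. We remove both conditions for odd sigmoidal activations such as tanh, when BN has its usual stabilizer and does not subtract the mean. In every sufficiently deep layer, the error per Gram entry is of order $\text{width}^{-1/2}$, however large the batch is. We find the exact constant in this rate, show that the effective rank is of the largest possible order, and identify the limiting spectrum, which is not Marchenko–Pastur. For batches much larger than the width, the feature covariance approaches an explicit function of the weights alone.

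## 1 Introduction

Mean field theory replaces the random Gram matrices of a network by a deterministic recursion [18, 20]. At finite width every layer adds a sampling error. For standard networks without normalization, the accumulated error is controlled only in terms of the ratio of depth to width [11, 15].

Joudaki, Daneshmand and Bach [13] asked whether BN keeps this error bounded at infinite depth. Their positive answer has two conditions. The chain of hidden representations must contract in total variation at a fixed rate, which they leave as a conjecture. The width $d$ must also be at least of order $n^2$, where $n$ is the batch size. From experiments, they further propose that deep Gram matrices have a Marchenko–Pastur spectrum.

In practice $n$ is often comparable to $d$, and at inference the normalization statistics stand for an entire dataset. This raises the question studied here: *does the width have to grow with the batch at all?* We show that it does not. Once $n$ and $d$ exceed fixed constants, the root mean square error of a Gram entry is at most
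$$e^{-\alpha\cdot\text{depth}/2}+\text{width}^{-1/2}$$
up to constants, and only the constant of the first term depends on the input. The rate $\alpha>0$ depends on neither $n$ nor $d$.

### 1.1 Contributions

We consider Gaussian weights and odd sigmoidal activations. Our normalization keeps the stabilizer of [12] and, as in [6, 7, 16], omits mean subtraction. The model of [13] differs in both respects. With no mixing assumption, we prove the following.

- The mean field error per entry is $O(d^{-1/2})$, uniformly over deep layers and over the batch size (Theorem 1). A width of order $\log n$ controls all entries at once (Corollary 2).
- The effective rank is of order $\min(n,d)$. We compute the exact size of the error and the limiting spectrum (Corollary 4 and Theorem 5).
- For $n\gg d$, different batches sent through the same deep network acquire asymptotically the same feature covariance (Theorem 6).

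## 2 Motivation

Deep random networks tend to map their inputs close to a single line, which hampers training. Daneshmand et al. [7] showed that BN keeps the depth-averaged rank above a multiple of $\sqrt d$ in linear residual networks. Linear networks with BN also orthogonalize the batch, for Gaussian weights when $d\gg n^2$ [6] and for orthogonal weights when $d=n$ [16].

For nonlinear networks, Yang et al. [20] computed the symmetric fixed point of the mean field recursion and its local stability, and assumed global convergence. The conditional theorem of [13] transfers this fixed point to finite width, and is the closest earlier result. Without normalization, a single input already forms a Markov chain, whose long-time behavior is studied in [1]. No such reduction is available with BN, which couples all the samples.

Random matrix theory does handle $n$ proportional to $d$. Fan and Wang [10] derived a layerwise recursion for the Gram spectrum. A linear recursion for the feature covariance was proposed in [5, 19]; see also [4]. These works fix the depth, have no BN, and assume Gaussian or nearly orthogonal inputs. We show that BN produces near-orthogonality by itself and maintains it, so that both recursions govern arbitrarily deep layers.

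## 3 Problem settings and background

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The variable $Z$ is standard Gaussian. The pair $(I,J)$ is a uniform pair of distinct indices in $\{1,\dots,n\}$, independent of the weights. Unless stated otherwise, the constants $c,C>0$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\sigma$ and $\varepsilon$ below.

**Setup.** Given $h_0\in\mathbb R^{d\times n}$, define
$$Y_\ell=\sigma\circ\phi(h_\ell),\qquad h_{\ell+1}=W_\ell Y_\ell,\qquad G_\ell=\tfrac1dY_\ell^\top Y_\ell .$$
The matrices $W_\ell\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. The activation $\sigma$ acts entrywise, and $\phi$ acts on each row by
$$\phi(z)=\frac{z}{\sqrt{\varepsilon+|z|^2/n}} .$$

**Assumption 1.** The function $\sigma$ is odd, bounded and $C^2$. Its second derivative is bounded, and negative on $(0,\infty)$. Moreover $\sigma'(u)\ge ce^{-Cu^2}$ and $0<\varepsilon<\sigma'(0)^2-\sigma(1)^2$.

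With the customary $\varepsilon=10^{-5}$, this covers tanh, erf, arctan and the logistic function minus $1/2$. For tanh any $\varepsilon\in(0,0.41)$ is allowed. On a sign-symmetric batch $[h_0,-h_0]$, all row means vanish at all layers. For such batches our results also describe BN with mean subtraction, exactly as defined in [12].

**The mean field prediction.** The mean field map is
$$F(G)=\mathbb E\big[(\sigma\circ\phi(z))^{\otimes2}\big],\qquad z\sim\mathcal N(0,G).$$
The function $x\mapsto\sigma(\sqrt x)^2$ has derivative $\sigma'(\sqrt x)\sigma(\sqrt x)/\sqrt x$, so it is increasing and strictly concave. Hence so is
$$V(x)=\mathbb E\,\sigma(\sqrt xZ)^2 .$$
By oddness, $F(xI_n)$ is a multiple of $I_n$. The multiplier is bounded and concave in $x$, vanishes at $0$, and has slope $\sigma'(0)^2/\varepsilon>1$ there. Thus $F$ has a unique fixed point of the form
$$G_*=q_nI_n,\qquad q_n>0 .$$
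Likewise $q_*=V(q_*/(q_*+\varepsilon))$ has a unique positive solution. The two scalar maps differ by $O(x/\sqrt n)$ for bounded $x$, so $|q_n-q_*|\lesssim n^{-1/2}$. Finally, set
$$\sigma_*(u)=\sigma\Big(u\sqrt{\tfrac{q_*}{q_*+\varepsilon}}\Big),\qquad b=\frac{(\mathbb E[Z\sigma_*(Z)])^2}{q_*}\in(0,1).$$
Here $\mathbb E\sigma_*(Z)^2=q_*$, so $b$ is the share of the variance carried by the linear part of $\sigma_*$.

## 4 Why are large batches difficult?

**Mixing fails.** The assumption of [13] requires a law $\mu_*$ that is within total variation distance $1-\alpha$ of the law of $h_1$, whatever the input. This is impossible when $n>d$. If $Y_0$ has rank $d$, then $h_1$ almost surely has the row space of $Y_0$. So $\mu_*$ would give mass at least $\alpha$ to each of infinitely many disjoint sets.

**Local stability is not enough.** For $n>d$ the matrix $G_\ell$ is singular, and for $n\ge e^{Cd}$ every layer contains nearly parallel samples. Moreover, at infinite depth, rare layers that almost collapse the whole batch occur infinitely often. A proof must show recovery from such states, and it cannot take a union bound over samples. Pairs cannot be treated in isolation either, because BN can shrink a difference that points along a dominant direction of the batch.

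## 5 Main results

### 5.1 A condition on the input

For an integer $K$ and an exponent $\theta>0$, define
$$\Delta=1+\mathbb E_\tau\big[\lambda_{\min}(G_0[\tau])^{-\theta}\big].$$
Here $\tau$ is a uniform set of $K+1$ indices and $G_0[\tau]$ is the corresponding principal submatrix. If $G_0$ is invertible, as assumed in [13], then $\Delta\le1+\|G_0^{-1}\|^\theta$. But $\Delta$ is finite as soon as every $K+1$ columns of $Y_0$ are independent, which allows $n\gg d$.

### 5.2 Concentration at every depth

**Theorem 1 (Mean field error for arbitrarily large batches).** *Under Assumption 1 there are positive constants $K,\theta,\alpha,n_0,d_0,C$, depending only on $\sigma$ and $\varepsilon$, with the following property. For all $n\ge n_0$, $d\ge d_0$, all inputs $h_0$, all $\ell\ge0$ and all $m\ge2$,*
$$\mathbb E|(G_\ell-G_*)_{IJ}|^m+\mathbb E|(G_\ell-G_*)_{II}|^m\le C^m\Big[\Big(\frac md\Big)^{m/2}+\Delta e^{-\alpha\ell}\Big].$$
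*In particular, $\mathbb E\|G_\ell-G_*\|_F^2\lesssim n^2(d^{-1}+\Delta e^{-\alpha\ell})$.*

No relation between $n$ and $d$ is required, and there is no upper limit on $\ell$. From now on $n\ge n_0$ and $d\ge d_0$.

**Corollary 2 (Logarithmic width).** *Let $t\ge1$ and $m=t+2\log n$. If $\alpha\ell\ge\log\Delta+m\log d$, then with probability at least $1-e^{-t}$,*
$$\max_{i,j}|(G_\ell-G_*)_{ij}|\lesssim\sqrt{(t+\log n)/d}.$$

This follows from Markov's inequality for the $m$-th moment and a union bound. The order $\log n$ is necessary, since $\mathbb R^d$ holds only $e^{O(d)}$ nearly orthogonal vectors.

**Corollary 3 (Arbitrary distinct inputs).** *Suppose that $\sigma$ is real analytic, and that the columns of $h_0$ are nonzero and distinct up to sign. Then the left side in Theorem 1 has limit superior at most $C^m(m/d)^{m/2}$ as $\ell\to\infty$.*

*Proof.* The columns $x_i$ of $Y_0/\sqrt d$ are also nonzero and distinct up to sign. If $\sum_ic_i\sigma(x_i\cdot v)=0$ for all $v$, then $\sum_ic_ix_i^{\otimes k}=0$ for infinitely many odd $k$. Pair this identity with $x_j^{\otimes k}/|x_j|^{2k}$, where $x_j$ is a longest vector with $c_j\ne0$. Letting $k\to\infty$ gives $c_j=0$. So every nontrivial combination is a nonzero analytic function, and it vanishes only on a null set.

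The rows of $Y_1$ are independent copies of $(\sigma(x_i\cdot v))_i$, where $v$ has a density; see (1) below. Hence every $K+1$ columns of $Y_1$ are almost surely independent. Apply Theorem 1 conditionally on $h_1$ and use bounded convergence. ∎

Even rank-one inputs are therefore allowed. Zero, equal or opposite columns remain so forever.

**Proof sketch of Theorem 1.** We follow the angle between a sample and the span of a few others.

1. An exact formula shows that a layer increases this angle if the batch has no variance in the direction separating the sample from the span (Lemma 7).
2. Variance in that direction causes a loss, which we bound at finite width (Lemmas 8 and 9).
3. The Gram–Schmidt directions of a random sub-batch are orthogonal, so few of them can be dominant. This gives a drift away from every collapsed state (Proposition 10).
4. The drift leads to a region where the mean field map contracts (Lemmas 11 and 12).

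The Laplace transform in Lemma 7 was used for BN in [20], and log-determinant potentials appear in [14, 16]. Negative moments of distances and volumes are classical tools in random dynamics [3, 9].

## 6 Consequences

Call a layer *deep* if $\ell\ge C_0\log(d\Delta)$, where $C_0$ is a sufficiently large constant. Theorems 5 and 6 are proved in Appendix A.

### 6.1 Rank and spectrum

**Corollary 4 (Effective rank).** *In every deep layer,*
$$\mathbb E\big[(\operatorname{tr}G_\ell)^2/\|G_\ell\|_F^2\big]\gtrsim\min(n,d).$$

Indeed, by Cauchy–Schwarz the left side is at least $(\mathbb E\operatorname{tr}G_\ell)^2/\mathbb E\|G_\ell\|_F^2\gtrsim n^2/(n+n^2/d)$. This is the notion of rank for which [7] obtained $\Omega(\sqrt d)$ in linear networks. It never exceeds $\min(n,d)$.

For a law $\nu$ on $[0,\infty)$, let $\mathrm{MP}_\gamma\boxtimes\nu$ be the limiting spectrum of a Gaussian sample covariance matrix with population spectrum $\nu$ and aspect ratio $\gamma$. The layerwise map of [10] is
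$$\Psi(\mu)=\mathrm{MP}_\gamma\boxtimes\mathrm{Law}(1-b+b\lambda),\qquad\lambda\sim\mu .$$

**Theorem 5 (Exact error and spectrum).** *Let $n,d\to\infty$, along any sequence of inputs and deep layers.*

*(a) Whatever the relative growth of $n$ and $d$,*
$$\mathbb E\|G_\ell-G_*\|_F^2=(1+o(1))\,\frac{q_*^2}{1-b^2}\,\frac{n^2}{d}.$$

*(b) If $n/d\to\gamma\in(0,\infty)$, the spectral distribution of $G_\ell/q_*$ converges weakly in probability to the unique fixed point $\mu_\gamma$ of $\Psi$ with finite mean. This law has mean $1$ and variance $\gamma/(1-b^2)$.*

Part (a) shows that the rate in Theorem 1 is sharp. The Marchenko–Pastur law with ratio $\gamma$ has variance $\gamma$, so it is not the limit in this model. For tanh and small $\varepsilon$ we have $b\approx0.93$, and the true variance is about $7.5$ times larger.

### 6.2 Two batches in the same network

Let $S_\ell=\frac1nY_\ell Y_\ell^\top$ be the uncentered covariance of the features. Define, from the weights alone,
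$$\Omega_0=q_*I_d,\qquad\Omega_{\ell+1}=b\,W_\ell\Omega_\ell W_\ell^\top+(1-b)q_*I_d .$$

**Theorem 6 (The covariance forgets the data).** *If $n\ge d$, then in every deep layer*
$$\tfrac1d\,\mathbb E\|S_\ell-\Omega_\ell\|_F^2\lesssim d^{-1/2}+d/n .$$

The contraction in [13] compares two batches through their common proximity to $G_*$. Here two large batches share a covariance that is far from a multiple of the identity. By Theorem 5(a), $\frac1d\mathbb E\|S_\ell-q_*I_d\|_F^2$ tends to $q_*^2b^2/(1-b^2)$ when $d\to\infty$ and $n/d\to\infty$.

## 7 Proof of main theorem

### Main tools

Condition on the current layer, and mark quantities in the next layer by a prime. Let $x_1,\dots,x_n$ be the columns of $Y_\ell/\sqrt d$, so that $G_{ij}=x_i\cdot x_j$. Put
$$A=\frac1n\sum_ix_ix_i^\top,\qquad T=\operatorname{tr}A=\frac{\operatorname{tr}G}n,\qquad p=\|A\|_F^2=\frac{\|G\|_F^2}{n^2}.$$
We have $|x_i|^2\le\sup\sigma^2$, and Jensen's inequality gives $T\le\sigma(1)^2$. A neuron of the next layer draws $g\sim\mathcal N(0,I_d)$ and outputs
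$$y_i=\sigma(x_i\cdot v),\qquad v=g/\sqrt Q,\qquad Q=\varepsilon+g^\top Ag.\tag{1}$$
The matrix $G'$ is the average of $d$ independent copies of $yy^\top$. The map $g\mapsto v$ is a diffeomorphism onto an open set, so $v$ has a density.

*Norms.* We use throughout that $\|g^\top Bg-\operatorname{tr}B\|_{L^m}\le C_m\|B\|_F$. For $q=|x_i|^2$ this gives
$$\mathbb Ey_i^2\asymp q,\qquad\big|\mathbb Ey_i^2-V(q/(T+\varepsilon))\big|\lesssim q\sqrt p.\tag{2}$$
Since $T+\varepsilon\le\sigma(1)^2+\varepsilon<V'(0)$, there are constants $q_0,c_0>0$ such that
$$V(q/(T+\varepsilon))\ge e^{c_0}\min(q,q_0).\tag{3}$$

*Correlations.* Let $Z_1,Z_2$ be jointly Gaussian and standard, with correlation $\rho$ satisfying $|\rho|\le1-\delta$. Let $a_1,a_2$ be positive random scales independent of $(Z_1,Z_2)$, each lying in $[\delta,1/\delta]$ with probability at least $1/2$. Then
$$\big|\operatorname{corr}(\sigma(a_1Z_1),\sigma(a_2Z_2))\big|\le(1-c_\delta)|\rho|.\tag{4}$$
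To see this, expand in Hermite polynomials given the scales [8]. Only odd degrees $k$ occur, and degree $k$ contributes a factor $\rho^k$. By compactness, the degrees $k\ge3$ carry a share of each variance that is bounded below. Cauchy–Schwarz then gives (4).

*Negligible variables.* We write $\Xi$ for any nonnegative function of the new weights with $\mathbb E\Xi\le Ce^{-cd}$, and call it *negligible*. Constants in exponential bounds of this form may depend on the parameters $K,\eta,\zeta$ fixed below. They do not depend on $n$, $d$, the current layer or the samples involved. A weighted average of negligible variables, with weights determined by the current layer, is negligible. This replaces the union bound.

### 7.1 An exact inequality for self-normalized Gaussians

**Lemma 7.** *Let $A_0\succeq0$ have trace at most $\sigma(1)^2$, and let $e$ be a unit vector with $A_0e=0$. Let $x=x^\parallel+\sqrt s\,e$ with $x^\parallel\perp e$ and $s>0$. Put $q=|x|^2\le\sup\sigma^2$, $r=s/q$, and*
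$$Q_0=\varepsilon+g^\top A_0g,\quad y_0=\sigma\big(x\cdot g/\sqrt{Q_0}\big),\quad Z=e\cdot g,\quad\beta=\mathbb E[\operatorname{Var}_Z(y_0)]/s,$$
*where $\operatorname{Var}_Z$ integrates over $Z$ only. Then $\beta\asymp1$ and*
$$\beta\ge e^{\Gamma(q,r)}\,\mathbb E[y_0^2]/q .$$
*The function $\Gamma\ge0$ depends only on $\sigma$ and $\varepsilon$. For each $\delta>0$, it has a positive lower bound on $\{q\ge\delta,\ r\le1-\delta\}$.*

*Proof.* **Step 1: a mixture representation.** Let $\Theta$ be uniform on $[0,2\pi]$ and $u=x\cdot g/\sqrt{Q_0}$. For $t>0$ define
$$\nu(dt)=\tfrac12e^{-\varepsilon t/2}\det(I+tA_0)^{-1/2}dt,\qquad\tau=t\,x^\top(I+tA_0)^{-1}x\in[ts,tq].$$
Insert $Q_0^{-j-1}=(2^{j+1}j!)^{-1}\int_0^\infty t^je^{-tQ_0/2}dt$ and use $\mathbb E\cos^{2j}\Theta=(2j-1)!!/(2^jj!)$. For all integers $j\ge0$ we obtain
$$\mathbb E\frac{u^{2j}}{Q_0}=\int\mathbb E(\sqrt\tau\cos\Theta)^{2j}\,d\nu,\qquad\mathbb Eu^{2j+2}=(2j+1)\int\frac\tau t\,\mathbb E(\sqrt\tau\cos\Theta)^{2j}\,d\nu.\tag{5}$$
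These identities hold for every vector $x$. The finite measures involved are symmetric with Gaussian tails, so they are determined by their even moments. We draw two conclusions.

First, suppose that $\tilde x$ has the same function $\tau$ as $x$, and write $t\,x^\top(I+tA_0)^{-1}\tilde x=\tau\cos\vartheta$. Apply the first identity to all linear combinations of $x$ and $\tilde x$. By the Cramér–Wold theorem, the law of $(u,\tilde u)$ weighted by $1/Q_0$ is the $\nu$-mixture of the laws of $\sqrt\tau(\cos\Theta,\cos(\Theta-\vartheta))$. Hence
$$\mathbb E\frac{\sigma'(u)\sigma'(\tilde u)}{Q_0}=\int R_\tau(\cos\vartheta)\,d\nu,\quad R_\tau(\cos\vartheta):=\mathbb E\,\sigma'(\sqrt\tau\cos\Theta)\,\sigma'(\sqrt\tau\cos(\Theta-\vartheta)).\tag{6}$$

Second, every odd $C^1$ function $\kappa$ with bounded derivative satisfies
$$\mathbb E[u\kappa(u)]=\int\frac\tau t\,\mathbb E\kappa'(\sqrt\tau\cos\Theta)\,d\nu.\tag{7}$$
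Indeed, both sides integrate $\kappa'$ against symmetric measures, whose moments agree by (5).

**Step 2: formulas for both sides.** The Gaussian covariance identity reads
$$\operatorname{Var}f(Z)=\int_0^1\mathbb E\,f'(Z)f'\big(aZ+\sqrt{1-a^2}\tilde Z\big)\,da,$$
where $\tilde Z$ is an independent copy of $Z$. Realize $\tilde Z$ as an extra coordinate of $g$ on which $A_0$ vanishes. Then (6) applies with $\cos\vartheta=1-(1-a)ts/\tau$, and gives
$$\beta=\int\bar R_\tau(ts/\tau)\,d\nu,\qquad\bar R_\tau(\varrho):=\frac1\varrho\int_{1-\varrho}^1R_\tau(c)\,dc.\tag{8}$$
Taking $\kappa(u)=\sigma(u)^2/u$ in (7) gives $\mathbb Ey_0^2=\int(\tau/t)B(\tau)\,d\nu$, where $B(\tau)=\mathbb E\kappa'(\sqrt\tau\cos\Theta)$.

To identify $B$, take $A_0=0$ and $x=\sqrt q\,e$ with arbitrary $q>0$. Then $\beta=\mathbb Ey_0^2/q$ by oddness, so
$$\int_0^\infty e^{-\varepsilon t/2}\big(\bar R_{tq}(1)-B(tq)\big)\,dt=0\quad\text{for all }q>0 .$$
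Uniqueness of Laplace transforms gives $B(\tau)=\bar R_\tau(1)$. In the general case, therefore,
$$\beta-\frac{\mathbb Ey_0^2}q=\int\big[\bar R_\tau(\varrho_1)-\varrho_2\bar R_\tau(1)\big]\,d\nu,\qquad\varrho_1=\frac{ts}\tau,\quad\varrho_2=\frac\tau{tq}.\tag{9}$$
Here $\varrho_1,\varrho_2\in(0,1]$ and $\varrho_1\varrho_2=r$.

**Step 3: the sign.** On the circle $\mathbb R/\pi\mathbb Z$, the superlevel sets of $\Theta\mapsto\sigma'(\sqrt\tau\cos\Theta)$ are concentric arcs. The overlap of two such arcs does not increase as one is rotated by $\vartheta\in[0,\pi/2]$. So $R_\tau$ is positive and nondecreasing on $[0,1]$. It is nonconstant by the equality case of Cauchy–Schwarz. The integrand in (9) is thus nonnegative, and positive unless $\varrho_1=\varrho_2=1$.

Suppose $q\ge\delta$ and $r\le1-\delta$. For $t\in[1,2]$, the density of $\nu$ is bounded below and $\tau$ stays in a compact subset of $(0,\infty)$. The integrand extends continuously to $(\varrho_1,\varrho_2)\in[0,1]^2$. By compactness, (9) is at least $c_\delta>0$. Since $\mathbb Ey_0^2/q\asymp1$ and $\beta\le\sigma'(0)^2/\varepsilon$, the lemma follows. ∎

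### 7.2 The loss caused by dominant directions

Fix a column $x$, with output $y$, and $k\ge0$ other columns with span $\mathcal H$. Write $x=x^\parallel+\sqrt s\,e$, where $x^\parallel\in\mathcal H$, $e\perp\mathcal H$ is a unit vector, and $s>0$. Put $q=|x|^2$, $r=s/q$ and
$$\lambda=\sqrt{k+1}\,|Ae|+\min\big((k+1)^{-1/2},\sqrt p\big)\le2\sqrt{(k+1)p}.$$
Let $\mathcal G$ be the $\sigma$-field generated by the projection of $v$ on $\mathcal H$. It determines the outputs of the $k$ other columns.

**Lemma 8.** *We have $\tilde\beta:=\mathbb E[\operatorname{Var}(y\mid\mathcal G)]/s\ge e^{\Gamma(q,r)-C\lambda}\,\mathbb E[y^2]/q$.*

*Proof.* Apply Lemma 7 to $A_0=(I-ee^\top)A(I-ee^\top)$. All fixed $L^m$ norms of $Q-Q_0$ are $O(|Ae|)$, so $\mathbb Ey^2\le e^{C\lambda}\mathbb Ey_0^2$. It remains to prove $\tilde\beta\ge e^{-C\lambda}\beta$. We use a Cramér–Rao argument.

**A vector field that preserves $\mathcal G$.** Let $P$ project onto the span of $\mathcal H$, $e$ and the top $k+1$ eigenvectors of $A$. Its rank is at most $2k+2$. Define
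$$\xi=g^\top(I-P)APg,\qquad N=Q-g^\top APg\ge\varepsilon+\xi,\qquad M=e^\top Ag .$$
All fixed $L^m$ norms of $\xi$ are $O(\|(I-P)A\|_F)=O(\lambda)$. This is because the squared eigenvalues of $A$ after the first $k+1$ sum to at most $\min(T^2/(k+1),p)$.

Along the field $X=e+(M/N)Pg$, the derivative of $Q$ is $2MQ/N$. Consequently
$$X\cdot\nabla(Pv)=e/\sqrt Q.\tag{10}$$
So $X$ preserves the projection of $v$ on $\mathcal H$, and $X\cdot\nabla y=\sqrt s\,\sigma'(x\cdot v)/\sqrt Q$.

**A test function.** Set
$$\psi=\frac1{\sqrt{Q_0}}\int_0^1\mathbb E_{\tilde Z}\,\sigma'\Big(\frac{x^\parallel\cdot g+\sqrt s(aZ+\sqrt{1-a^2}\tilde Z)}{\sqrt{Q_0}}\Big)da>0 .$$
This is the Ornstein–Uhlenbeck solution of
$$Z\psi-\partial_Z\psi=\Lambda_0:=(y_0-\mathbb E_Zy_0)/\sqrt s .$$
In particular, $\mathbb E\Lambda_0^2=\mathbb E[\psi\,\sigma'(x\cdot g/\sqrt{Q_0})/\sqrt{Q_0}]=\beta$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\varepsilon/4,\varepsilon/4]$ and vanishes outside $[-\varepsilon/2,\varepsilon/2]$. Let $w=\chi(\xi)\psi X$ and $\Lambda=g\cdot w-\operatorname{div}w$. Gaussian integration by parts and (10) give
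$$\mathbb E[\Lambda\mid\mathcal G]=0,\qquad\mathbb E[\Lambda y]=\sqrt s\,\beta_1,\qquad\beta_1:=\mathbb E\big[\chi(\xi)\psi\,\sigma'(x\cdot v)/\sqrt Q\big].$$
By Cauchy–Schwarz, $\tilde\beta\ge\beta_1^2/\mathbb E\Lambda^2$.

**The denominator.** Direct differentiation gives
$$\Lambda=\chi\Lambda_0-\psi\chi'(\xi)\,g^\top(I-P)Ae+\frac{\chi\psi M}N\big(|Pg|^2-\operatorname{rank}P\big)-(Pg\cdot\nabla)\frac{\chi\psi M}N .$$
We have $|1-\chi(\xi)|\lesssim|\xi|$ and $|\Lambda_0|\lesssim1+|Z|$, so the first term is within $O(\lambda)$ of $\Lambda_0$ in $L^2$. The function $\psi$ is bounded, and $N\ge\varepsilon/2$ on the support of $\chi$. So the next two terms have $L^2$ norms $O(|Ae|)$ and $O(\sqrt{k+1}|Ae|)$.

The operator $Pg\cdot\nabla$ fixes $\xi$, $Z$ and $x^\parallel\cdot g$. It maps $N$, $M$, $Q_0$ to $\xi$, $e^\top APg$, $2g^\top A_0Pg$, respectively. The last of these has bounded moments, since $\|A_0P\|_*\le T$. Hence the fourth term is $O(|Ae|)$ in $L^2$. Altogether, $\|\Lambda\|_{L^2}\le\sqrt\beta+C\lambda$.

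**The numerator.** The same estimates give $\beta_1\ge\beta-C\lambda$. We also have $\beta_1\ge c$. Indeed, given $Pg$, the variable $\xi$ is centered Gaussian, with a variance of bounded mean. So $\mathbb P(\chi(\xi)=1)\ge c'$. The other factors in $\beta_1$ are bounded below outside an event of probability $c'/2$. Therefore
$$\tilde\beta\ge\frac{\max(c,\beta-C\lambda)^2}{(\sqrt\beta+C\lambda)^2}\ge e^{-C'\lambda}\beta.\qquad∎$$

### 7.3 One layer of finite width

Let $s',q',r'$ refer to the same samples in the next layer.

**Lemma 9.** *There is $\theta>0$, depending only on $\sigma$ and $\varepsilon$, with the following property. Fix $K$ and $\eta\in(0,1)$. For $k\le K<d$, there is a random $D\ge1$ such that $D^{3\theta}-1$ is negligible and*
$$r'\ge r\,e^{\Gamma(q,r)-C\lambda-2\eta}D^{-2},\qquad q'\ge\min(q,q_0)\,e^{c_0-C\sqrt p-\eta}D^{-1}.$$

*Proof.* Index the neurons by $a=1,\dots,d$, and let $\mathbf y\in\mathbb R^d$ collect their outputs on $x$. Then $ds'$ is the squared distance from $\mathbf y$ to the span of the other $k$ output vectors.

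**Concentration.** Write $\mathbf y=\mathbf m+\sqrt s\,\xi$, where $\mathbf m_a=\mathbb E[\mathbf y_a\mid\mathcal G_a]$. The variables $\xi_a$ are i.i.d. with second moment $\tilde\beta$. They are uniformly sub-Gaussian, because $\sigma(x^\parallel\cdot v)$ is $\mathcal G$-measurable and $|y-\sigma(x^\parallel\cdot v)|\lesssim\sqrt s|Z|$. Together with Lemma 8, this gives $c_K\le\tilde\beta\le C$.

Let $\Pi$ project onto the span of $\mathbf m$ and the other $k$ output vectors. Then
$$s'/s\ge\big(|\xi|^2-|\Pi\xi|^2\big)/d .$$
Fix $t>0$. Bernstein's inequality gives $|\xi|^2/d\ge\tilde\beta-t$ outside probability $Ce^{-cd}$.

Next, split each $\xi_a$ according to whether $|\xi_a|\le R$, and center both parts given $\mathcal G_a$. For large $R=R(t)$, Bernstein's inequality bounds the squared norm of the unbounded part by $td$. Given all the $\mathcal G_a$, the projection $\Pi$ is fixed and has rank at most $K+1$. Hoeffding's inequality, applied along an orthonormal basis of its range, bounds the squared norm of the projected bounded part by $td$. Both estimates fail with probability at most $Ce^{-cd}$.

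Taking $t$ small gives $s'/s\ge e^{-\eta}\tilde\beta$ outside such an event. By (2) and Bernstein's inequality, the same holds for $|\log(q'/\mathbb Ey^2)|\le\eta$.

**Small balls.** We claim that
$$\mathbb P(s'\le ts)\le Cd^3t^{c}\qquad(0<t<1),\tag{11}$$
with constants depending only on $\sigma$ and $\varepsilon$.

Use (10) with $P=I$, so that $N=\varepsilon$. The field $\sqrt QX$ then acts on functions of $v$ as $\partial_e$. Integration by parts gives $|\mathbb E\,\partial_ef(v)|\le C\sqrt d\,\|f\|_\infty$. So the derivative along $e$ of the density of $v$ is a measure of total variation at most $C\sqrt d$. On each line, an integrable function is essentially bounded by its variation. Therefore the conditional density of $e\cdot v$, given $v^\perp=(I-ee^\top)v$, has expected supremum at most $C\sqrt d$.

Choose a unit vector $\mathbf u$ orthogonal to the other $k$ output vectors, as a function of the $v_a^\perp$. Then $\sqrt{ds'}\ge|\mathbf u\cdot\mathbf y|$, and $|\mathbf u_a|\ge d^{-1/2}$ for some $a$. For such an $a$, fix everything except $e\cdot v_a$. On the interval where $|x\cdot v_a|\le R$, the function $\mathbf u\cdot\mathbf y$ is monotone in $e\cdot v_a$, with slope at least $c\sqrt{s/d}\,e^{-CR^2}$ in absolute value. There, the event $s'\le ts$ confines $e\cdot v_a$ to an interval of length $Cd\sqrt t\,e^{CR^2}$. Summing over $a$,
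$$\mathbb P(s'\le ts)\le2de^{-cR^2}+Cd^{5/2}\sqrt t\,e^{CR^2}.$$
The choice $e^{CR^2}=t^{-1/4}$ proves (11).

**Conclusion.** Let
$$D=\max\Big(1,\ e^{-\eta}\frac{\tilde\beta s}{s'},\ e^{-\eta}\frac{q'}{\mathbb Ey^2},\ e^{-\eta}\frac{\mathbb Ey^2}{q'}\Big).$$
The case $k=0$ of (11) controls $q/q'$, and $\mathbb Eq'=\mathbb Ey^2$. So $\mathbb ED^{6\theta}\lesssim d^3$ for a small constant $\theta$. Since $\mathbb P(D>1)\le Ce^{-cd}$, Cauchy–Schwarz shows that $D^{3\theta}-1$ is negligible. The two inequalities follow from Lemma 8, (2) and (3). ∎

### 7.4 Recovery from collapsed states

We may assume $\Delta<\infty$. By (11), every $K+1$ columns then remain independent almost surely.

Define the *separation* of a column from $k$ others by $f=r\min(1,q/q_0)\in(0,1]$. Write $f_{ij}$ for the separation of $x_i$ from $x_j$. Let $\tau=(i_0,\dots,i_K)$ be a uniform tuple of distinct indices. Let $r_k,e_k,\lambda_k,f_k$ refer to $x_{i_k}$ and its $k$ predecessors in $\tau$. For a fixed pair $i\ne j$, put
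$$\mathcal V=\mathbb E_\tau f_K^{-\theta}+f_{ij}^{-\theta}+f_{ji}^{-\theta}.$$

**Proposition 10.** *There is $K$, depending only on $\sigma$ and $\varepsilon$, with the following property. Let $\zeta>0$ be small enough, and let $n,d$ be large enough in terms of $\zeta$. Then there is a set $\mathcal C$ of states such that:*

1. *on $\mathcal C$ we have $p\le C\zeta$ and $\mathcal V\le C$, with $C$ independent of $\zeta$;*
2. *from any state in $\mathcal C$, the next layer leaves $\mathcal C$ with probability at most $C'e^{-c'd}$;*
3. *layer $\ell$ lies outside $\mathcal C$ with probability at most $C'(\mathcal V_0e^{-c'\ell}+e^{-c'd})$.*

*Here $\mathcal V_0$ is the initial value of $\mathcal V$, and $c',C'$ may depend on $\zeta$.*

*Proof.* **Step 1: small separations grow when $p$ is small.** Lemma 9 gives, in every state,
$$(f')^{-\theta}\le C_kf^{-\theta}(1+\Xi).\tag{12}$$
If $(k+1)p$ and $\eta$ are below a small constant, it also gives
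$$(f')^{-\theta}\le(1-c)\max(f^{-\theta},4^\theta)(1+\Xi).\tag{13}$$
Indeed, if $q\le3q_0/4$, the factor $\min(1,q/q_0)$ grows by a fixed ratio. If $q>3q_0/4$ and $r\le3/4$, then $\Gamma(q,r)\ge c$. In the remaining case $f\ge9/16$, which exceeds $1/4$ by a fixed ratio. Each of these margins absorbs the loss $C\sqrt{(k+1)p}+3\eta$.

Set $\Phi_V=\log\max(1,\mathcal V/M_0)$, where $M_0$ is a large constant independent of $K$. Averaging (12) and (13) gives
$$\Phi_V'\le\log(1+\Xi)+\begin{cases}(\Phi_V-c)_+&\text{if }(K+1)p\text{ is small},\\ \Phi_V+C_K&\text{always}.\end{cases}\tag{14}$$

**Step 2: a moderately small $p$ becomes very small.** For distinct samples $a,a'$, let $\rho_{aa'}=G_{aa'}/\sqrt{G_{aa}G_{a'a'}}$ and $H_{aa'}=(f_{aa'}^{-\theta}-4^\theta)_+$. We claim that
$$(\rho'_{aa'})^2\le(1-c)\rho_{aa'}^2+C\big(|Ax_a|^2+|Ax_{a'}|^2+H_{aa'}+H_{a'a}\big)+\eta+\Xi.\tag{15}$$
If either separation is below $1/8$, the right side exceeds $1$.

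Otherwise both norms are bounded below and $\rho_{aa'}^2\le7/8$. Let $P$ project onto the plane of the two columns, and replace $Q$ by $\varepsilon+g^\top(I-P)A(I-P)g$. The change is $O(|Ax_a|+|Ax_{a'}|)$ in $L^2$. The new denominator is independent of $Pg$, so (4) applies. Hoeffding's inequality controls the sampling error, and squaring gives (15).

Let $\mathcal U=\mathbb E_{I,J}[\rho_{IJ}^2+B_0H_{IJ}]$ for a large constant $B_0$. For small $p$, (13) gives $H'\le(1-c)H+(H+4^\theta)\Xi$. We also have $\mathbb E_I|Ax_I|^2=\operatorname{tr}A^3\le p^{3/2}$ and $p\lesssim\mathcal U+1/n$. Hence there is a constant $\delta>0$ such that
$$\mathcal U'\le(1-c)\,\mathcal U+C(\eta+1/n)+(1+\mathcal U)\,\Xi\qquad\text{if }p\le\delta .$$
If $p>\delta$ and $n$ is large, then $\mathcal U\gtrsim1$, and (12) gives $\mathcal U'\le C\mathcal U(1+\Xi)$.

Set $\Phi_U=\log\max(1,\mathcal U/\zeta)$. When $\eta$ and $1/n$ are small compared with $\zeta$, we obtain
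$$\Phi_U'\le\log(1+\Xi)+\begin{cases}(\Phi_U-c)_+&\text{if }p\le\delta,\\ \Phi_U+C&\text{if }p>\delta.\end{cases}\tag{16}$$
The constants $c,C,\delta$ do not depend on $K$ or $\zeta$.

**Step 3: when $p>\delta$, volumes grow.** Take weights $w_k\propto1/k$ for $1\le k\le K$, with sum $1$, and define
$$\mathcal L=\sum_{k=1}^Kw_k\,\mathbb E_\tau\log(1/r_k)\ge0 .$$
The directions $e_1,\dots,e_K$ are orthonormal, so $\sum_k|Ae_k|^2\le p\lesssim1$. By Cauchy–Schwarz,
$$\sum_k\frac{\lambda_k}k\le\Big(p\sum_k\frac{k+1}{k^2}\Big)^{1/2}+\sum_kk^{-3/2}\lesssim\sqrt{\log K}.$$
Thus the average loss obeys
$$\sum_kw_k\lambda_k\lesssim\min\big((\log K)^{-1/2},\sqrt{Kp}\big).\tag{17}$$
If $p>\delta$ and $n$ is large, a constant fraction of the pairs have $G_{IJ}^2\ge\delta/4$. For these pairs both norms and $\rho_{IJ}^2$ are bounded below. Since $r_k\le1-\rho_{i_ki_0}^2$, the average gain $\Gamma$ is at least a constant $c$ for every $k\ge1$. This constant does not depend on $K$.

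**Step 4: one potential.** Use the same small $c$ in (14), (16) and Step 3. Let
$$\mathcal C=\{\Phi_U<c,\ \Phi_V<c\},\qquad\Phi=\mathcal L+\kappa\Phi_U+\kappa'\Phi_V .$$
The condition $\Phi_U<c$ implies $p\lesssim\zeta$, so property 1 holds. If $\zeta$ is small in terms of $K$, this condition also puts us in the first cases of (14) and (16). Leaving $\mathcal C$ then requires $\Xi\ge c$, and Markov's inequality gives property 2.

Outside $\mathcal C$ there are three cases. By Lemma 9, Jensen's inequality, (14), (16) and (17), the increments are bounded as follows, up to $C\eta+C\log(1+\Xi)$.

| State | $\mathcal L'-\mathcal L$ | $\Phi_U'-\Phi_U$ | $\Phi_V'-\Phi_V$ |
|---|---|---|---|
| $p>\delta$ | $-c+C/\sqrt{\log K}$ | $C$ | $C_K$ |
| $p\le\delta$, $\Phi_U\ge c$ | $C/\sqrt{\log K}$ | $-c$ | $C_K$ |
| $\Phi_U<c$, $\Phi_V\ge c$ | $C\sqrt{K\zeta}$ | $0$ | $-c$ |

Choose the parameters in this order:

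- $\kappa=c/(4C)$;
- $K$ so large that $C/\sqrt{\log K}\le\kappa c/4$;
- $\kappa'=\kappa c/(4C_K)$;
- $\zeta$, and then $\eta$, sufficiently small.

Every row then has a negative weighted sum. So outside $\mathcal C$ we have $\Phi'\le\Phi-c_1+C\log(1+\Xi)$ for some $c_1>0$.

Enlarging the span can only decrease $r$. By exchangeability and Jensen's inequality, $\mathcal L\le\theta^{-1}\log\mathcal V$ and $\mathcal U\lesssim\mathcal V$. Fix $\theta'>0$ small enough that $e^{\theta'\Phi}\le C'\mathcal V$ and $\theta'C\le1$. Outside $\mathcal C$, for large $d$,
$$\mathbb Ee^{\theta'\Phi'}\le e^{-\theta'c_1}(1+\mathbb E\Xi)\,e^{\theta'\Phi}\le e^{-c'}e^{\theta'\Phi}.$$
From a state in $\mathcal C$, the expectation of $e^{\theta'\Phi'}$ on the event of leaving is at most
$$C'\,\mathbb E\big[(1+\Xi)\mathbf 1\{\Xi\ge c\}\big]\le C''e^{-c'd}.$$
Thus $u_\ell=\mathbb E[e^{\theta'\Phi_\ell}\mathbf 1\{\text{layer }\ell\notin\mathcal C\}]$ satisfies $u_{\ell+1}\le e^{-c'}u_\ell+C''e^{-c'd}$. Since $\Phi\ge0$, property 3 follows. ∎

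### 7.5 Reaching the fixed point

Define the local distance from the fixed point by
$$\mathrm{dist}_{ij}=|G_{ij}|+|G_{ii}-q_*|+|G_{jj}-q_*|+|T-q_*|+\sqrt p .$$

**Lemma 11.** *For every $\delta>0$ and all $n,d$ large enough in terms of $\delta$, layer $\ell$ satisfies*
$$\mathbb P(\mathrm{dist}_{IJ}>\delta)\le C_\delta\big(\Delta e^{-c_\delta\ell}+e^{-c_\delta d}\big).$$

*Proof.* Let $F_\infty$ be the mean field map with $Q$ replaced by $T+\varepsilon$. We first show that its iterates drive $(G_{ij},G_{ii},G_{jj},T)$ to $(0,q_*,q_*,q_*)$, uniformly over states with $\mathcal V\le C$.

In such a state, $G_{ii}$ and $G_{jj}$ are bounded below, $|\rho_{ij}|\le1-c$, and $\frac1n\sum_aG_{aa}^{-\theta}\le C$. The diagonal evolves by $G_{aa}\mapsto V(G_{aa}/(T+\varepsilon))$, which preserves $T\le\sigma(1)^2$. By (3), an entry that starts above a level $x\le q_0$ stays above it.

Strict concavity makes $\log V(e^u)$ a contraction on compact intervals. Hence $\log(G_{aa}/G_{ii})$ tends to zero geometrically whenever $G_{aa}\ge x$ initially. The remaining samples form a fraction $O(x^\theta)$, and $x$ is arbitrary. So $T-G_{ii}\to0$ uniformly.

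It follows that $G_{ii}$ obeys $q\mapsto V(q/(q+\varepsilon))$ up to a vanishing error. This map is again a contraction in the variable $\log q$ on compact intervals. Therefore $G_{ii},G_{jj},T\to q_*$. Finally, (4) gives $\rho_{ij}\to0$.

Choose a number of steps $t$ after which the first four terms of $\mathrm{dist}_{ij}$ sum to at most $\delta/2$. This $t$ does not depend on $\zeta$.

Now start the network in $\mathcal C$. Outside probability $C'e^{-c'd}$, the following statements hold for $t$ steps.

- The network stays in $\mathcal C$, so $F$ and $F_\infty$ differ entrywise by $O(\sqrt\zeta)$.
- The sampling errors of the entries $ii$, $jj$ and $ij$ are at most $\zeta$, by Hoeffding's inequality.
- The average absolute sampling error on the diagonal is at most $2\zeta$, by Hoeffding's and Markov's inequalities.

Each entry $F_\infty(G)_{aa'}$ is a Lipschitz function of $(G_{aa},G_{a'a'},G_{aa'},T)$. So after $t$ steps the three entries, and the diagonal on average, are within $C^t\sqrt\zeta$ of the $F_\infty$ trajectory. For small $\zeta$ this gives $\mathrm{dist}_{ij}\le\delta$.

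Apply Proposition 10 at layer $\ell-t$ and average over $(i,j)$. Every separation within a tuple $\tau$ is at least $c\lambda_{\min}(G[\tau])$, so the average of $\mathcal V_0$ is $O(\Delta)$. For $\ell<t$ the bound is trivial. ∎

### 7.6 Local contraction

Let $E=G-G_*$, let $E_i$ be its $i$-th row, and put $\bar E=\operatorname{tr}E/n$. Define
$$N_{ij}=|E_{ij}|+|E_{ii}|+|E_{jj}|+|\bar E|+\frac{|E_i|+|E_j|}{\sqrt n}+\frac{\|E\|_F}n .$$
Set $b_1=V'(q_*/(q_*+\varepsilon))/(q_*+\varepsilon)$ and $b_2=b_1q_*/(q_*+\varepsilon)$. Strict concavity of $V$ gives $0<b_2<b_1<1$.

**Lemma 12.** *For every $\omega>0$ there is $\delta>0$ such that $n\ge1/\delta$ and $\mathrm{dist}_{ij}\le\delta$ imply*
$$|F(G)_{ij}-bE_{ij}|+|F(G)_{ii}-q_n-b_1E_{ii}+b_2\bar E|\le\omega N_{ij}.$$

*Proof.* Let $f(z_i,z_j,Q)=\sigma(z_i/\sqrt Q)\sigma(z_j/\sqrt Q)$, evaluated at $Q=\varepsilon+|z|^2/n$. Subscripts on $f$ denote partial derivatives, which grow at most quadratically in $(z_i,z_j)$. Take $z\sim\mathcal N(0,G^t)$ with $G^t=G_*+tE$. Gaussian interpolation expresses $F(G)_{ij}-F(G_*)_{ij}$ as
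$$\int_0^1\mathbb E\Big[\frac12\sum_{a,a'\in\{i,j\}}E_{aa'}f_{aa'}+f_Q\bar E+\frac2n\sum_{a\in\{i,j\}}f_{aQ}(Ez)_a+\frac2{n^2}f_{QQ}\,z^\top Ez\Big]dt .$$
We have
$$\|(Ez)_a\|_{L^2}\le|E_a|\,\|G^t\|_F^{1/2},\qquad\|z^\top Ez\|_{L^2}\le3\|E\|_F\|G^t\|_F .$$
Since $\|G^t\|_F/n\lesssim\sqrt p+n^{-1/2}$, the last two terms are $o(N_{ij})$ as $\delta\to0$.

In the same limit, and uniformly in $t$, the variables $z_i,z_j$ become independent $\mathcal N(0,q_*)$ and $Q\to q_*+\varepsilon$. Hence $\mathbb Ef_{ij}\to b$, while $\mathbb Ef_{ii}$, $\mathbb Ef_{jj}$ and $\mathbb Ef_Q$ tend to $0$ by oddness. For the diagonal entry, repeat the calculation with $f=\sigma(z_i/\sqrt Q)^2$. Now $\frac12\mathbb Ef_{ii}\to b_1$ and $\mathbb Ef_Q\to-b_2$. ∎

*Proof of Theorem 1.* At layer $\ell$, put
$$u_\ell=\|E_{IJ}\|_{L^m}+\|E_{II}-\bar E\|_{L^m}+\|\bar E\|_{L^m}.$$
Jensen's inequality gives $\|N_{IJ}\|_{L^m}\le Cu_\ell$, with $C$ independent of $m\ge2$.

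The linear terms in Lemma 12 multiply the three components of $u_\ell$ by $b$, $b_1$ and $b_1-b_2$. The remainders are at most $\omega N_{IJ}$ when $\mathrm{dist}_{IJ}\le\delta$, and are always bounded. Each entry of $G'-F(G)$ is an average of $d$ conditionally independent, centered, bounded variables, so its $L^m$ norm is $O(\sqrt{m/d})$. Hence
$$u_{\ell+1}\le\big(\max(b,b_1)+C\omega\big)u_\ell+C\sqrt{m/d}+C\,\mathbb P(\mathrm{dist}_{IJ}>\delta)^{1/m}.$$
Fix $\omega$ so that the first factor is below $1$. This fixes $\delta$, and then Lemma 11 fixes $\zeta$, $\eta$, $n_0$ and $d_0$. Since $e^{-cd/m}\lesssim\sqrt{m/d}$, a small constant $\alpha$ satisfies
$$u_{\ell+1}\le e^{-\alpha}u_\ell+C\sqrt{m/d}+C(\Delta e^{-\alpha\ell})^{1/m}.$$
Iterating, with $u_0\lesssim1\le\Delta$ and $m\ge2$, gives $u_\ell\lesssim\sqrt{m/d}+(\Delta e^{-\alpha\ell})^{1/m}$. Raising this to the power $m$ proves the theorem. ∎

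## 8 Limitations and Future Directions

**The normalization.** Mean subtraction is covered only for sign-symmetric batches. In general it adds a linear relation among the samples at every layer, which Lemma 8 does not handle. The case $\varepsilon=0$ is also not covered.

**Constants.** We have not estimated $K$, $n_0$, $d_0$ or $1/\alpha$. The values given by the proof are very large, and they deteriorate as $\varepsilon\to0$.

**Other activations.** Oddness and concavity are both used in Lemma 7. ReLU may behave differently, since outlying samples emerge when it is combined with centering [17].

**Training and other architectures.** Our results concern the forward pass of multilayer perceptrons at initialization. Convolutional networks are a natural next case, because they normalize over positions as well as samples, so their effective batch is far larger than their width.

## Appendix A. Proofs of Theorems 5 and 6

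Let $\ell$ be deep. For large $C_0$, the transient term in Theorem 1 is at most $d^{-3}$ in every layer from $\ell/2$ onward. The estimates below are uniform over these layers.

### A.1 The exact error

Fix $\omega>0$ in Lemma 12. For large $n$, Theorem 1 with $m=6$ gives $\mathbb P(\mathrm{dist}_{IJ}>\delta)=O_\delta(d^{-3})$. Also $\mathbb EN_{IJ}^2\lesssim1/d$. Since $\omega$ is arbitrary,
$$\mathbb E\big(F(G)_{IJ}-bG_{IJ}\big)^2=o(1/d).$$
The conditional variance of $G'_{IJ}$ is $\operatorname{Var}(y_Iy_J)/d$, and $\operatorname{Var}(y_Iy_J)$ is bounded and tends to $q_*^2$ in probability. So the bounded quantity $u=d\,\mathbb EG_{IJ}^2$ obeys
$$u'=b^2u+q_*^2+o(1).$$
Iterating over $\ell/2\to\infty$ layers gives $u\to q_*^2/(1-b^2)$. The diagonal contributes only $O(n/d)$ to the squared Frobenius error. This proves Theorem 5(a).

### A.2 Removing the normalization from one layer

Let $R$ be the correlation matrix of $G$. For a neuron with pre-activations $z_i=x_i\cdot g$, set $\hat z_i=z_i/\sqrt{G_{ii}}$ and
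$$\tilde y=\sigma_*(\hat z)=\sqrt{bq_*}\,\hat z+\xi .$$
By the Hermite expansion, $\xi$ is uncorrelated with $\hat z$, and
$$\mathbb E_g\xi_i^2=(1-b)q_*,\qquad|\mathbb E_g\xi_i\xi_j|\le q_*|R_{ij}|^3.\tag{18}$$
Since $\sigma$ is Lipschitz and $Q\ge\varepsilon$,
$$\delta_G:=\frac1n\mathbb E_g\big[|y-\tilde y|^2+|z-\sqrt{q_*}\hat z|^2\big]\lesssim p+\frac1n\sum_i(G_{ii}-q_*)^2 .$$
We also have $|R_{ij}|\lesssim|E_{ij}|+|E_{ii}|+|E_{jj}|$ for $i\ne j$. Theorem 1 therefore gives
$$\|\delta_G\|_{L^2}\lesssim\frac1n+\frac1d,\qquad\mathbb E|R_{IJ}|^m\lesssim d^{-m/2}\quad(2\le m\le6).\tag{19}$$

### A.3 The spectrum

We use the following theorem of Bai and Zhou [2, Theorem 1.1].

> Suppose $n/d\to\gamma\in(0,\infty)$. Let a centered random vector $y\in\mathbb R^n$ have a covariance of bounded norm, whose spectral distribution converges to $\nu$. Assume $\operatorname{Var}(y^\top By)=o(n^2)$ for all deterministic $B$ of bounded norm. Then the spectral distribution of the average of $d$ independent copies of $yy^\top$ converges weakly almost surely to $\mathrm{MP}_\gamma\boxtimes\nu$.

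The bound on the norm of the covariance can be replaced by a bound $O(n)$ on its trace. To see this, project out the $O(n/L)$ eigenvectors with eigenvalue above $L$. This changes the sample matrix by a matrix of rank $O(n/L)$, and we then let $L\to\infty$.

Let $\mathsf W$ be the 1-Wasserstein distance. For symmetric $n\times n$ matrices $B_1,B_2$, the distance between their spectral distributions is at most $\|B_1-B_2\|_*/n$. A $d\times n$ matrix $X$ with independent $\mathcal N(0,1/d)$ entries satisfies $\mathbb E\|XBX^\top\|_*\le\|B\|_*$. Hence $\nu\mapsto\mathrm{MP}_\gamma\boxtimes\nu$ is 1-Lipschitz for $\mathsf W$.

So $\Psi$ contracts by the factor $b$ and has a unique fixed point $\mu_\gamma$ with finite mean. It maps a law with mean $1$ and variance $x$ to one with mean $1$ and variance $b^2x+\gamma$. The closed set of laws with mean $1$ and variance at most $\gamma/(1-b^2)$ is therefore invariant, and contains $\mu_\gamma$. The fixed point equation then gives the stated variance.

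Let $\mu$ and $\mu'$ be the spectral distributions of $G/q_*$ and $G'/q_*$. By (18) and (19), each of the following changes has expected nuclear norm $o(n)$:

- replacing $y$ by $\tilde y$ in $G'$;
- replacing $\operatorname{Cov}(\tilde y)$ by $bG+(1-b)q_*I_n$.

Moreover, $\|R\|_F^2/n$ and $\|G\|_F^2/n$ are bounded in probability. When they are bounded, the Gaussian Poincaré inequality gives
$$\operatorname{Var}(\tilde y^\top B\tilde y)\lesssim n\|B\|^2\|R\|=O(n^{3/2}).$$
Laws with bounded second moment form a $\mathsf W$-compact set. We may therefore apply the theorem of Bai and Zhou conditionally on $G$, along subsequences on which $\mu$ converges. The means converge as well, so weak convergence improves to convergence in $\mathsf W$. All the distances involved are bounded, and we conclude that $\mathbb E\,\mathsf W(\mu',\Psi(\mu))\to0$. Thus
$$\mathbb E\,\mathsf W(\mu',\mu_\gamma)\le b\,\mathbb E\,\mathsf W(\mu,\mu_\gamma)+o(1).$$
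Iterating over $\ell/2$ layers proves Theorem 5(b).

### A.4 The feature covariance

Let $n\ge d$ and $D=S'-bWSW^\top-(1-b)q_*I_d$. Marking neurons by superscripts, we have
$$D_{aa'}=\big(y^a\cdot y^{a'}-b\,z^a\cdot z^{a'}\big)/n\qquad(a\ne a').$$
Independent vectors with second moment matrices $M_1,M_2$ have mean squared inner product $\operatorname{tr}(M_1M_2)\le\operatorname{tr}(M_1)\|M_2\|_F$. So replacing $y,z$ by $\tilde y,\sqrt{q_*}\hat z$ changes $D_{aa'}$ by a term of conditional second moment $O(\delta_G\|R\|_F/n+\delta_G^2)$.

After the replacement, every remaining inner product contains a factor $\xi$. By (18), their contribution has conditional second moment $O(n^{-2}\sum_{i,j}R_{ij}^4)$. Then (19) gives
$$\mathbb ED_{aa'}^2\lesssim d^{-3/2}+1/n .$$
On the diagonal, $|\tilde y|^2/n$ has mean $q_*$ and variance $O(\|R\|_F^2/n^2)$, because $\sigma_*^2$ is even. Also $|z|^2/n$ has mean $T$ and variance $2p$. With (19), this yields $\mathbb ED_{aa}^2\lesssim1/d$. Altogether,
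$$\iota^2:=\tfrac1d\mathbb E\|D\|_F^2\lesssim d^{-1/2}+d/n .$$
In the layers before $\ell/2$ we use the crude bound $\iota\lesssim\sqrt d$.

The difference $B=S-\Omega$ obeys $B'=bWBW^\top+D$. Conditionally on $B$,
$$\mathbb E\|WBW^\top\|_F^2=\Big(1+\frac1d\Big)\|B\|_F^2+\frac{(\operatorname{tr}B)^2}d,\qquad\mathbb E(\operatorname{tr}WBW^\top)^2=(\operatorname{tr}B)^2+\frac2d\|B\|_F^2 .$$
Put $u=(\mathbb E\|B\|_F^2/d)^{1/2}$ and $w=\|\operatorname{tr}B/d\|_{L^2}$. Then
$$u'\le b(1+1/d)u+w+\iota,\qquad w'\le bw+2u/d+\iota .$$
After enlarging $d_0$, the quantity $u+2w/(1-b)$ contracts by a fixed factor in each layer, up to an additive $O(\iota)$. It is $O(\sqrt d)$ at layer $\ell/2$. For large $C_0$, the remaining layers reduce it to $O((d^{-1/2}+d/n)^{1/2})$. This proves Theorem 6. ∎
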